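# PRICE DISCOVERY WITHOUT PREDICTABLE RETURNS: ACTIVE LEARNING UNDER A MARTINGALE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker who experiments with prices to learn demand can be gamed by speculators who forecast his quotes. We determine how well he can learn when his quotes for a single security must instead form a martingale given the public record. Suppose that expected profit is smooth and strongly concave in price, with an interior maximum, and that the number of rounds $T$ is known. One explicit rule, the posterior mean of the best price plus a faint random walk, then loses $O(\sqrt T\log T)$ in expected profit under every prior, parametric or not. For one such prior no martingale policy achieves a better order, although unrestricted experimentation loses only $O(\sqrt T)$. For two linear demand curves that cross between their optimal prices, with normal noise, the unrestricted loss is bounded and we find the exact growth exponent of the constrained loss. Over an unlimited horizon, a martingale price can converge to the best price only if it equals the posterior mean in every round.

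## 1 Introduction

The microstructure literature gives two accounts of how a market maker finds the right price. In Glosten and Milgrom (1985) and Kyle (1985), he quotes conditional expectations. Prices are then martingales, as Samuelson (1965) argued they should be, and learning is incidental to trade. In Leach and Madhavan (1990), hereafter LM, he has market power and chooses quotes partly for what the resulting orders will reveal. LM show that this can distort prices after an information event, and Leach and Madhavan (1993) relate the incentive to market structure.

Nothing in the second account makes returns unpredictable. Yet a security can be bought and resold, so anyone who sees that a quote is a temporary experiment can trade against it. LM name such gaming as an open problem. It raises a more basic question: can a market maker learn actively at all if his price changes must be unforecastable?

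Work on monopoly pricing shows what is at stake. Learning can stop at the wrong price (Rothschild (1974), McLennan (1984), Easley and Kiefer (1988)). In the normal linear model it does so almost surely, even under optimal discounted control (Kaji, Kandori and Yamamoto (2026)). Deliberate experiments reduce the $T$-round loss to a constant when there are two possible demand curves (Harrison, Keskin and Zeevi (2012)). They reduce it to order $\sqrt T$, sometimes with logarithmic factors, in richer models (Cope (2009), Broder and Rusmevichientong (2012), Keskin and Zeevi (2014)). These experiments are temporary departures from an estimated optimum, and their reversal can be forecast. The same is true of the independent random perturbations of Lobo and Boyd (2003) and Walton and Zhang (2020), which are the nearest relatives of the rule proposed here.

Other restrictions on the price path have been studied. Chen (2021) and Jia, Li and Ravi (2023) require monotone prices. Koren, Livni and Mansour (2017) penalize price movements because buyers can wait. Birge, Feng, Keskin and Schultz (2021) protect a learning bookmaker against an informed bettor who bluffs. To our knowledge, the cost of learning under a martingale restriction has not been determined.

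This paper finds its order. The obstacle is that a martingale price cannot take an experiment back: any gap between the quote and the estimated optimum is expected to last forever. Nevertheless, when profit is smooth and strongly concave, a very small amount of permanent noise is enough under every prior. The worst-case loss has exact order $\sqrt T\log T$, against $\sqrt T$ without the restriction. In a particular market the restriction can matter much more, turning a bounded loss into a power of $T$.

Section 2 presents the model and the general bounds. Section 3 solves the two-state case and gives two examples that mark the limits of the results. Section 4 concludes.

## 2 The Model

Trading takes place in rounds $t=0,\dots,T-1$. A state $\beta$ is drawn from a commonly known prior on a standard Borel space. In round $t$ the market maker quotes a price $p_t$ in a compact interval $I$ and absorbs the excess demand

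$$z_t=f(p_t,\beta)+\epsilon_t, \tag{1}$$

where the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. As in Example 1 of LM, he values the security at a known amount $v$, so his expected profit is $r(p,\beta)=(p-v)f(p,\beta)$. We call its maximizer $\theta=\theta(\beta)$ the *full information price*. (LM use this symbol for the market clearing price, which we treat in Section 3.2.)

Unless we say otherwise, $r$ is differentiable in $p$ and there are constants $a,L,d>0$ such that, in every state and for all $p<\tilde p$ in $I$,

$$|r|\le L,\qquad a\le \frac{r'(p,\beta)-r'(\tilde p,\beta)}{\tilde p-p}\le L,\qquad [\theta-d,\theta+d]\subset I. \tag{2}$$

No functional form is imposed. A policy chooses each quote from past observations, possibly at random. Its *cost* is

$$R_T=E\sum_{t<T}(p_t-\theta)^2 .$$

By (2), the expected profit lost through not knowing $\beta$ lies between $aR_T/2$ and $LR_T/2$.

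The public record when $p_t$ is posted is $\mathcal F_t=\sigma(p_0,z_0,\dots,z_{t-1},p_t)$. A subscript $t$ on an expectation, variance or covariance denotes conditioning on $\mathcal F_t$, and $\Delta X_t=X_{t+1}-X_t$. Put

$$m_t=E_t\theta,\qquad V_t=\operatorname{Var}_t\theta,\qquad N_t=p_t-m_t .$$

The *passive* policy quotes $p_t=m_t$, which minimizes the current round's cost. Thus $N_t$ is the experimental component of the price.

### 2.1 Gaming and Passive Learning

Consider a speculator who sees the public record, holds at most one share long or short, and must close her position by the last round. She is too small to affect the order flow (1).

**Definition 1** *A policy is efficient if $E_tp_{t+1}=p_t$ for every pair of successive rounds.*

**Lemma 1** *The speculator's maximal expected profit is zero if and only if the policy is efficient. Under an efficient policy $N_t$ is a martingale and*

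$$E(p_t-\theta)^2=EV_t+EN_t^2, \tag{3}$$

*where $EV_t$ is nonincreasing and $EN_t^2$ is nondecreasing.*

**Proof:** See Appendix.

Learning reduces the first term of (3). Nothing reduces the second, which has an immediate consequence.

**Theorem 1** *Let an efficient policy be defined for all $t\ge0$. If $p_t\to\theta$ in probability, or merely $\liminf_T R_T/T=0$, then the policy is passive.*

**Proof:** See Appendix.

Wherever passive learning fails, therefore, prices cannot be both unpredictable and eventually correct. Section 3.1 shows that this can happen with just two linear demand curves. The conclusion recalls Grossman and Stiglitz (1980), although no one here pays for a signal.

### 2.2 Active Learning with Efficient Prices

With a known horizon, a small permanent error may be worth accepting. The question is how small it can be. The market maker cannot hold his quote at a test price for free, because $N_t$ would then absorb every revision of $m_t$. If he lets the quote follow $m_t$, those revisions may carry it straight back to a price at which nothing more is learned.

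#### 2.2.1 One Rule for All Priors

Let $\xi_0,\xi_1,\dots$ be independent fair signs. The *random walk rule* is

$$p_t=m_t+N_t,\qquad N_0=0,\qquad N_{t+1}=N_t+\xi_t\sqrt{V_t/T}\;1\{|N_t|\le d/2\}. \tag{4}$$

It is efficient, even if past signs are published. The indicator serves only to keep quotes in $I$, which it does when $T\ge(|I|/d)^2$.

Our bound for this rule needs neither normality nor concavity. It uses only the following property.

**Definition 2** *A model is regular, with constants $a,L,d>0$, if:*

*(i) given $\beta$ and the past, the law of $z_t$ depends only on $(p_t,\beta)$;*

*(ii) $[\theta-d,\theta+d]\subset I$ in every state;*

*(iii) some known statistic $\chi(p,z)\in[0,1]$ has a mean $F(p,\beta)$ whose derivative in $p$ is $L$-Lipschitz and satisfies $(\theta-p)F'(p,\beta)\ge a(\theta-p)^2$ on $I$.*

When realized payoffs are bounded and observable, the natural choice of $\chi$ is the rescaled payoff.

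**Lemma 2** *Under (1) and (2) the model is regular, with constants that depend only on $a,L,d,I,v$ and $\sigma$.*

**Proof:** See Appendix.

**Theorem 2** *In a regular model, for every prior and every $T\ge(|I|/d)^2$, the random walk rule has*

$$R_T\le C\sqrt T\log T\qquad\text{and}\qquad \max_{t<T}EN_t^2\le C\,\frac{\log T}{\sqrt T}.$$

*The constant $C$ depends only on $a,L,d$ and $|I|$.*

**Proof:** See Appendix.

The intuition is as follows. A quote $p$ moves $m_t$ at least in proportion to $|\operatorname{Cov}_t(\theta,F(p,\beta))|$. Regularity makes this covariance strictly increasing in $p$ near $m_t$, whatever the posterior. Locally, then, there is at most one price at which learning about $\theta$ stalls.

Each random step pushes the quote off that price. Belief revisions usually bring it back, but a martingale cannot reduce its *expected* distance from a point. The pushes therefore add up linearly, while their cost adds up in squares. Halving a posterior standard deviation $s$ takes about $\sqrt T/s^2$ rounds and costs about $\sqrt T$, and about $\log T$ halvings are needed. The main work in the proof is to show that the stalling price, which moves with the posterior, cannot keep up with the quote.

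#### 2.2.2 The Cost of Efficiency

The unrestricted benchmark is known. The upper bound comes from the method of Kiefer and Wolfowitz (1952); see Cope (2009). The lower bound follows Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Let $\mathcal M$ be the class of markets (1), each with its prior, that have $I=[1,3]$, $v=0$, $\sigma=1$ and strictly decreasing demand curves, and that satisfy (2) with $a=1$, $L=5$, $d=1/2$.

**Lemma 3** *In every regular model some policy, not required to be efficient, has $R_T\le C\sqrt T$, with $C$ depending only on $a,L,d,|I|$. For each large $T$ there is a market in $\mathcal M$ where every policy has $R_T\ge c\sqrt T$, with $c>0$ absolute.*

**Proof:** See Appendix.

The logarithm that separates Theorem 2 from Lemma 3 cannot be removed.

**Theorem 3** *There are a single market in $\mathcal M$ and a constant $c>0$ such that, for all large $T$ and every efficient policy:*

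*(i) $R_T\ge c\sqrt T\log T$;*

*(ii) if $R_T\le T^{11/20}$, then $R_T\cdot EN_t^2\ge c(\log T)^2$ for $T/2\le t<T$.*

*Hence the worst case over $\mathcal M$ of the least attainable cost has exact order $\sqrt T\log T$ for efficient policies, and $\sqrt T$ for unrestricted policies.*

**Proof:** See Appendix.

In this market the digits of $\theta$ are learned one after another, and each digit has its own stalling price. Noise spent on passing one of them stays in the quote but does not help to pass the next.

#### 2.2.3 Implications for Observed Returns

LM warn that price discovery can appear in an event study as an abnormal return. Theorem 2 shows that it need not appear as a drift. Under (4) every price change after the opening quote has conditional mean zero, yet the worst-case cost is within a logarithmic factor of the unrestricted optimum. A finding of no post-event drift therefore does not show that learning is passive.

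What active learning must leave behind is a permanent error. In the market of Theorem 3, every efficient policy with cost $O(\sqrt T\log T)$ has $EN_t^2$ of order at least $T^{-1/2}\log T$ in the second half of trading. Up to a constant, rule (4) uses no more noise than this. A method that identifies the efficient price with the random walk component of quotes, as in Hasbrouck (1993), would not count this error as mispricing.

## 3 Applications of the Model

### 3.1 Example 1: Two Crossing Demand Curves

Let there be two states, each with positive prior probability, and two decreasing linear demand curves

$$f(p,\pm)=f_0(p)\pm g\,(p-\hat p),\qquad g\ne0 .$$

Suppose that their full information prices are interior to $I$ and satisfy $\theta_-<\hat p<\theta_+$. One instance is $f(p,\pm)=4-p\pm(p-2)/4$ with $v=0$, where $\theta_-=9/5$ and $\theta_+=7/3$. This is the configuration of McLennan (1984). Loertscher and McLennan (2012) study more generally when beliefs are attracted to an uninformative action such as $\hat p$.

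Let $\zeta$ be standard normal and define

$$\lambda=\frac{2|g|}{\sigma}\cdot\frac{(\theta_+-\hat p)(\hat p-\theta_-)}{\theta_+-\theta_-},\qquad \phi(q)=E|1+\lambda\zeta|^q .$$

The function $\phi$ is strictly convex, with $\phi(0)=1$ and $\phi(1)>1$. If $E\log|1+\lambda\zeta|<0$, let $\kappa\in(0,1)$ be the unique positive solution of $\phi(\kappa)=1$. Otherwise let $\kappa=0$. The same equation gives the tail exponent of a random linear recursion in Kesten (1973).

**Theorem 4** *In this two-state market with normal noise:*

*(i) some unrestricted policy has $R_T$ bounded in $T$;*

*(ii) the least cost of an efficient policy is $T^{\kappa/2+o(1)}$, and the random walk rule attains this exponent;*

*(iii) if $\kappa>0$, every efficient policy defined for all $t\ge0$, including the passive one, has $\liminf_T R_T/T>0$.*

**Proof:** See Appendix.

For fixed $q\in(0,1)$ we have $\phi(q)=1-q(1-q)\lambda^2/2+o(\lambda^2)$, so $\kappa\to1$ as $\sigma\to\infty$. In a noisy market, efficiency thus raises the cost from a constant to nearly $\sqrt T$. Whenever $\kappa>0$, parts (i) and (ii) also imply that the unrestricted profit maximizing policy can be gamed for all large $T$.

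### 3.2 Example 2: Discovering a Market Clearing Price

Now let the target $\theta\in I$ be the price at which $f$ vanishes. In place of (2), assume $|f|\le L$ and $(\theta-p)f(p,\beta)\ge a(\theta-p)^2$. Under the passive policy,

$$E_t[z_t\,\Delta m_t]=E_t[(\theta-m_t)f(m_t,\beta)]\ge aV_t .$$

The Cauchy–Schwarz and Jensen inequalities give $EV_{t+1}\le EV_t-a^2(EV_t)^2/(L^2+\sigma^2)$. Hence $EV_t=O(1/t)$ and $R_T=O(\log T)$. (The argument is in the style of Russo and Van Roy (2016).)

Here the level of order flow points toward the target, and efficiency is no obstacle to discovery. The conflict in Section 2 arises because a market maker who seeks rents must also learn a slope.

### 3.3 Example 3: A Range of Uninformative Prices

Condition (iii) of Definition 2 cannot simply be dropped. Take two states whose demand curves agree on $[m_0-\rho,m_0+\rho]$, for some $\rho>0$, but differ at each of two distinct full information prices. Quoting the full information price of the likelier state has bounded cost, by the proof of Theorem 4(i).

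Under an efficient policy, beliefs stay fixed until the quote first leaves the interval, and at that moment $|N_t|>\rho$. If this happens by round $\lfloor T/2\rfloor$ with probability at least $1/2$, then $EN^2_{\lfloor T/2\rfloor}\ge\rho^2/2$. Otherwise $EV_{\lfloor T/2\rfloor}\ge V_0/2$. By Lemma 1, $R_T\ge T\min\{\rho^2,V_0\}/4$. An efficient price can pass an isolated uninformative quote cheaply, but it cannot pass an interval of them.

## 4 Conclusions

A market maker can learn actively without offering speculators a forecastable return. With smooth, strongly concave profits and a known horizon, it suffices to add a random walk with step variance $V_t/T$ to the posterior mean of the best price. This rule has the optimal worst-case order of cost, and the optimal exponent in every two-state market of Section 3.1. Its experiments are never undone, and under efficiency they cannot be.

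Three questions remain open. Our speculators are small, so we have not treated a trader large enough to distort the order flow from which the market maker learns. A bid-ask spread, or a limit on speculative capital, would make some predictability tolerable and should lead to intermediate costs. Finally, the proof of Theorem 2 uses the ordering of prices on a line, and we do not know whether its rate holds for several securities.

## References

Birge, J., Y. Feng, N. B. Keskin and A. Schultz, 2021, "Dynamic Learning and Market Making in Spread Betting Markets with Informed Bettors." *Operations Research*, 69, 1746-1766.

Broder, J. and P. Rusmevichientong, 2012, "Dynamic Pricing Under a General Parametric Choice Model." *Operations Research*, 60, 965-980.

Burkholder, D., 1973, "Distribution Function Inequalities for Martingales." *Annals of Probability*, 1, 19-42.

Chen, N., 2021, "Multi-armed Bandit Requiring Monotone Arm Sequences." arXiv:2106.03790.

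Cope, E., 2009, "Regret and Convergence Bounds for a Class of Continuum-Armed Bandit Problems." *IEEE Transactions on Automatic Control*, 54, 1243-1253.

Easley, D. and N. Kiefer, 1988, "Controlling a Stochastic Process with Unknown Parameters." *Econometrica*, 56, 1045-1064.

Glosten, L. and P. Milgrom, 1985, "Bid, Ask and Transaction Prices in a Specialist Market with Heterogeneously Informed Traders." *Journal of Financial Economics*, 14, 71-100.

Grossman, S. and J. Stiglitz, 1980, "On the Impossibility of Informationally Efficient Markets." *American Economic Review*, 70, 393-408.

Harrison, J. M., N. B. Keskin and A. Zeevi, 2012, "Bayesian Dynamic Pricing Policies: Learning and Earning Under a Binary Prior Distribution." *Management Science*, 58, 570-586.

Hasbrouck, J., 1993, "Assessing the Quality of a Security Market: A New Approach to Transaction-Cost Measurement." *Review of Financial Studies*, 6, 191-212.

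Jia, S., A. Li and R. Ravi, 2023, "Markdown Pricing Under an Unknown Parametric Demand Model." arXiv:2312.15286.

Kaji, T., M. Kandori and Y. Yamamoto, 2026, "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning." arXiv:2611.39027.

Keskin, N. B. and A. Zeevi, 2014, "Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-Myopic Policies." *Operations Research*, 62, 1142-1167.

Kesten, H., 1973, "Random Difference Equations and Renewal Theory for Products of Random Matrices." *Acta Mathematica*, 131, 207-248.

Kiefer, J. and J. Wolfowitz, 1952, "Stochastic Estimation of the Maximum of a Regression Function." *Annals of Mathematical Statistics*, 23, 462-466.

Koren, T., R. Livni and Y. Mansour, 2017, "Bandits with Movement Costs and Adaptive Pricing." arXiv:1702.07444.

Kyle, A., 1985, "Continuous Auctions and Insider Trading." *Econometrica*, 53, 1315-1335.

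Leach, J. C. and A. Madhavan, 1990, "Intertemporal Price Discovery by Market Makers: Active versus Passive Learning." Working Paper 15-90, Rodney L. White Center, University of Pennsylvania.

Leach, J. C. and A. Madhavan, 1993, "Price Experimentation and Security Market Structure." *Review of Financial Studies*, 6, 375-404.

Lobo, M. and S. Boyd, 2003, "Pricing and Learning with Uncertain Demand." Working paper.

Loertscher, S. and A. McLennan, 2012, "Some People Never Learn, Rationally." Working paper.

McLennan, A., 1984, "Price Dispersion and Incomplete Learning in the Long Run." *Journal of Economic Dynamics and Control*, 7, 331-347.

Rothschild, M., 1974, "A Two-Armed Bandit Theory of Market Pricing." *Journal of Economic Theory*, 9, 185-202.

Russo, D. and B. Van Roy, 2016, "An Information-Theoretic Analysis of Thompson Sampling." *Journal of Machine Learning Research*, 17(68), 1-30.

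Samuelson, P., 1965, "Proof That Properly Anticipated Prices Fluctuate Randomly." *Industrial Management Review*, 6, 41-49.

Walton, N. and Y. Zhang, 2020, "Perturbed Pricing." arXiv:2010.12300.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. Given past observations, a quote carries no information about $\beta$. The posterior at $t+1$ is therefore determined by the posterior at $t$ and $(p_t,z_t)$.

**Proof of Lemma 1:** A position $y_t\in[-1,1]$ held from $t$ to $t+1$ earns $E[y_tE_t\Delta p_t]$. The maximal total is $\sum_tE|E_t\Delta p_t|$, which vanishes exactly for efficient policies. Since $m_t$ is a martingale, so is $N_t$ under such a policy. Equation (3) follows by conditioning on $\mathcal F_t$. Finally, $V_t$ is a supermartingale and $N_t^2$ is a submartingale. ∎

We record a consequence. With $T_2=\lfloor T/2\rfloor$, every efficient policy satisfies

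$$EV_{T_2}\le 2R_T/T,\qquad EN_{T_2}^2\le 2R_T/T. \tag{5}$$

**Proof of Theorem 1:** Prices are bounded, so convergence in probability gives $R_T/T\to0$. By Lemma 1, $R_T\ge(T-t)EN_t^2$ for each $t<T$. Hence $EN_t^2=0$ for every $t$. ∎

**Proof of Lemma 2:** Let $\Phi$ be the standard normal distribution function and $\bar\sigma^2=1+\sigma^2\max_{p\in I}(p-v)^2$. Take

$$\chi(p,z)=\Phi\Big((p-v)z\big/\sqrt{\bar\sigma^2-\sigma^2(p-v)^2}\Big).$$

For normal $Y$ and $k>0$ we have $E\Phi(Y/k)=\Phi\big(EY/\sqrt{k^2+\operatorname{Var}Y}\big)$. Thus $F=\Phi(r/\bar\sigma)$ and $F'=\Phi'(r/\bar\sigma)r'/\bar\sigma$. By (2), the factor $\Phi'(r/\bar\sigma)$ is Lipschitz and bounded away from zero, $r'$ is bounded and Lipschitz, and $(\theta-p)r'(p)\ge a(\theta-p)^2$. ∎

**Proof of Theorem 2:** Choose the unit of price so that $|I|=1$. Constants then depend only on $a,L,d$. Regularity implies $F'(\theta)=0$, $|F'(p)|\le L|\theta-p|$ and $a\le L$. For the analysis, let rule (4) run forever with $T$ fixed.

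Let $H(y)=y^2$ for $|y|\le1$ and $H(y)=2|y|-1$ otherwise. This function is even and convex, and

$$H(y)\le\min\{y^2,2|y|\},\qquad H(y+y')\le2H(y)+2H(y').$$

We use two lemmas. The first adapts a standard bound for stopped square functions; see Burkholder (1973).

**Lemma A1** *Let $Y,Z$ be bounded, $\gamma_t=\operatorname{Cov}_t(Y,Z)$, and $\tau$ a bounded stopping time. Suppose that $\operatorname{Var}_0Y\cdot\operatorname{Var}_0Z\le S^2$ and that $|\gamma_t|\le S$ for $t<\tau$. Then*

$$E_0|\gamma_\tau|\le S,\qquad E_0\sum_t|E_t\Delta\gamma_t|\le S,\qquad E_0\sum_{t<\tau-1}(\Delta\gamma_t)^2\le4S^2 .$$

*Proof.* We have $|\gamma_\tau|\le(\operatorname{Var}_\tau Y\operatorname{Var}_\tau Z)^{1/2}$ and $E_t\Delta\gamma_t=-E_t[\Delta(E_tY)\,\Delta(E_tZ)]$. The Cauchy–Schwarz inequality gives the first two bounds. For $t<\tau$, the quantity

$$S^2H(\gamma_{t+1}/S)-S^2H(\gamma_t/S)-2\gamma_t\Delta\gamma_t$$

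is nonnegative, and it equals $(\Delta\gamma_t)^2$ when $t+1<\tau$. Its expected sum over $t<\tau$ is at most $2S\,E_0|\gamma_\tau|+2S^2$. ∎

Fix $\eta=\min\{d/4,\ a/(200L)\}$.

**Lemma A2** *There are constants $A\ge1$ and $h_0\in(0,1]$ with the following property. Start rule (4) from any prior and any $N_0$ such that*

$$V_0=s^2,\qquad |N_0|\le\eta s,\qquad h:=1/(s^2\sqrt T)\le h_0 . \tag{6}$$

*Let $n=\lceil A\sqrt T/s^2\rceil$. Let $\tau$ be the first $t$ at which*

$$(\sqrt{V_t}-s)^2+(m_t-m_0)^2>\eta^2s^2,\quad\text{or}\quad |N_t|>2\eta s,\quad\text{or}\quad t=2n. \tag{7}$$

*Then $E\sqrt{V_\tau}\le(1-\eta^2/4)s$.*

*Proof.* We impose $Ah_0\le1$. No constant $c$ or $C$ in this proof depends on $A$ or $h_0$.

Measure prices from $m_0$ in units of $s$, and divide $\chi$ and $F$ by $\delta=s^2\le1$. The conditions on $F'$ keep the same constants. In the new units,

$$m_0=0,\qquad V_0=1,\qquad 0\le\chi\le1/\delta,\qquad A\le n\delta^2h\le2A .$$

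For $t<\tau$ we have $|m_t|\le\eta$, $1/2\le\sqrt{V_t}\le3/2$ and $p_t\in J=[-3\eta,3\eta]$. Because $\eta\le d/4$, the interval $J$ consists of feasible prices and the indicator in (4) equals one for $t<\tau$. So $\Delta N_t=\xi_t\delta h\sqrt{V_t}$ in these rounds.

*Step 1: the covariance is increasing.* Put $K_t(p)=\operatorname{Cov}_t(\theta,F(p))$. Then $K_t'(m_t)=E_t[(\theta-m_t)F'(m_t)]$ lies in $[aV_t,LV_t]$, and $K_t'$ is $L\sqrt{V_t}$-Lipschitz. By the choice of $\eta$,

$$a/8\le K_t'\le3L\ \text{ on }J,\quad\text{and }K_t'\text{ is }2L\text{-Lipschitz},\qquad t<\tau. \tag{8}$$

Write $\chi_t=\chi(p_t,z_t)$. We have $K_t(p_t)=E_t[(\theta-m_t)\chi_t]=E_t[\chi_t\Delta m_t]$, so $E_t|\Delta m_t|\ge\delta|K_t(p_t)|$. Averaging $|y+k\xi_t|$ over the sign gives $\max\{|y|,|k|\}$. Therefore

$$E_t|\Delta p_t|\ge\delta\max\{|K_t(p_t)|,\ h/2\},\qquad t<\tau. \tag{9}$$

*Step 2: $F$ becomes nearly known at one price.* Let $G=\{\tau>n\}$, and define

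$$\bar p=\frac1n\sum_{t<n}p_t,\qquad w^2=\frac1n\sum_{t<n}(p_t-\bar p)^2 .$$

The errors $e_t=\chi_t-F(p_t)$ are martingale differences given $\beta$, and $|e_t|\le1/\delta$. Hence $S_0=n^{-1}\sum_{t<n}e_t$ and $S_1=n^{-1}\sum_{t<n\wedge\tau}p_te_t$ satisfy $ES_i^2\le1/(n\delta^2)\le h/A$.

The sum $\sum_{t<n}(p_t-\bar p)\chi_t$ is known at time $n$, so its conditional covariance with $\theta$ is zero. On $G$, (8) then gives

$$\frac a8w^2\le\frac1n\sum_{t<n}(p_t-\bar p)K_n(p_t)=-\operatorname{Cov}_n(\theta,\ S_1-\bar pS_0).$$

Thus $w^4\le C\,E_n(S_0^2+S_1^2)$ on $G$. By Taylor's theorem,

$$\Big|F(\bar p)-\frac1n\sum_{t<n}\chi_t\Big|\le|S_0|+Lw^2/2 .$$

So the supermartingale $W_t=\operatorname{Var}_tF(\bar p)$, $t\ge n$, has $E[W_n;G]\le Ch/A$. The maximal inequality yields

$$P\big(G,\ \sup_{t\ge n}W_t>h\big)\le C/A. \tag{10}$$

*Step 3: learning cannot remain stalled.* Let $\nu$ be the first $t\ge n$ with $t\ge\tau$ or $W_t>h$. We claim that

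$$h\delta^2E_n(\nu-n)\le C\quad\text{on }\{\nu>n\}. \tag{11}$$

The argument is a discrete version of a local time estimate based on Tanaka's formula. Work on $\{\nu>n\}$, and let sums run over $n\le t<\nu$. A primed sum omits the last term. Put

$$\alpha_t=K_t(\bar p),\quad b_t=K_t'(\bar p),\quad u_t=p_t-\bar p,\quad X_t=\alpha_t+b_tu_t,\quad \rho_t=h+|X_t| .$$

Apply Lemma A1 from time $n$. It applies to $\alpha$ with $S=\frac32\sqrt h$. It applies to $b$ with $S=C$, by (8) and because $\operatorname{Var}_nF'(\bar p)\le L^2E_n(\theta-\bar p)^2\le C$. Also $E_n\sum(\Delta p_t)^2\le V_n+\frac94n\delta^2h^2\le C$. Consequently each of the following has conditional expectation at most $C$:

$$\begin{gathered}|\alpha_\nu|,\quad |b_\nu|,\quad \textstyle\sum|E_t\Delta\alpha_t|,\quad \sum|E_t\Delta b_t|,\\ \textstyle h^{-1}\sum{}'(\Delta\alpha_t)^2,\quad \sum{}'(\Delta b_t)^2,\quad \sum(\Delta p_t)^2 .\end{gathered} \tag{12}$$

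For $n\le t<\nu$, we have from (8)

$$|u_t|\le\min\Big\{6\eta,\ \frac8a\Big(|X_t|+\frac32\sqrt h\Big)\Big\},\qquad |K_t(p_t)-X_t|\le Lu_t^2 . \tag{13}$$

If $|X_t|\ge\frac32\sqrt h$, then $Lu_t^2\le96L\eta|X_t|/a\le|X_t|/2$. Otherwise $Lu_t^2\le Ch$. In both cases $|K_t(p_t)|\ge|X_t|/2-Ch$, so (9) gives $E_t|\Delta p_t|\ge c\delta\rho_t$. By Jensen's inequality,

$$E_tH(b_t\Delta p_t/\rho_t)\ge c\delta^2 . \tag{14}$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=h/(h^2+y^2)$. Then $|\psi'|\le2$ and $0\le\psi(y)\le2|y|$. Within distance $\rho_t$ of $X_t$ we have $\psi''\ge h/(4\rho_t^2)$. So for every real $D$,

$$\psi(X_t+D)-\psi(X_t)-\psi'(X_t)D\ge\frac h8H(D/\rho_t). \tag{15}$$

Take $D=D_t=b_t\Delta p_t+\Delta\alpha_t+u_t\Delta b_t$, and note that

$$X_t+D_t=X_{t+1}-\Delta b_t\Delta p_t=\alpha_{t+1}+u_tb_{t+1}+b_t\Delta p_t .$$

Use the first expression to telescope, and the second for the last term. This gives

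$$\sum[\psi(X_t+D_t)-\psi(X_t)]\le2{\sum}'|\Delta b_t\Delta p_t|+2\big(|\alpha_\nu|+|b_\nu|+3L|\Delta p_{\nu-1}|\big).$$

By (12) the right side has expectation at most $C$. Since $E_t\Delta p_t=0$, (12) also gives $|E_n\sum\psi'(X_t)D_t|\le C$. Hence (15) implies $hE_n\sum H(D_t/\rho_t)\le C$.

Next, $\rho_t\ge h$, and (13) gives $|u_t|\le1$ and $|u_t|/\rho_t\le C/\sqrt h$. Bound $H(y)$ by $y^2$ in all terms but the last, and by $2|y|$ in the last. We obtain

$$h\sum\Big[H\Big(\frac{\Delta\alpha_t}{\rho_t}\Big)+H\Big(\frac{u_t\Delta b_t}{\rho_t}\Big)\Big]\le{\sum}'\Big[\frac{(\Delta\alpha_t)^2}h+C(\Delta b_t)^2\Big]+2|\Delta\alpha_{\nu-1}|+2|\Delta b_{\nu-1}| .$$

This too has expectation at most $C$. Since $b_t\Delta p_t=D_t-\Delta\alpha_t-u_t\Delta b_t$, it follows that $hE_n\sum H(b_t\Delta p_t/\rho_t)\le C$. Comparison with (14) proves (11).

*Step 4: conclusion.* If $\tau=2n$, then either the event in (10) occurs or $\nu=2n$. By (10), (11) and Markov's inequality, $P(\tau=2n)\le C/A$. Fix $A$ so that this is at most $1/4$. Also

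$$P(|N_\tau|>2\eta)\le E(N_\tau-N_0)^2/\eta^2\le9Ah/\eta^2,$$

which is at most $1/4$ when $h_0=\eta^2/(36A)$. So the first condition in (7) holds at $\tau$ with probability at least $1/2$. Since $EV_\tau+Em_\tau^2=1$,

$$2\big(1-E\sqrt{V_\tau}\big)=E\big[(\sqrt{V_\tau}-1)^2+m_\tau^2\big]\ge\eta^2/2 .$$

This proves Lemma A2. ∎

To prove the theorem, divide time into stages, beginning at $t_0=0$. If (6) holds at $t_k$ with $s^2=V_{t_k}$, run one stage as in Lemma A2 and call its end $t_{k+1}$. Otherwise stop dividing, and put $k_*=k$ and $t_*=t_k$.

By Lemma A2, $E[\sqrt{V_{t_k}};k_*\ge k]\le(1-\eta^2/4)^k$. On $\{k_*>k\}$ we have $\sqrt{V_{t_k}}\ge T^{-1/4}$. So $P(k_*>k)\le T^{1/4}(1-\eta^2/4)^k$, and $Ek_*\le C\log T$. Within one stage, $\sum V_t\le2n\cdot\frac94s^2\le9A\sqrt T$. Therefore

$$\Sigma:=E\sum_{t<t_*}V_t\le C\sqrt T\log T .$$

By (4), $EN_{t_*}^2\le\Sigma/T$. Because (6) fails at $t_*$, we have $V_{t_*}\le N_{t_*}^2/\eta^2+1/(h_0\sqrt T)$. As $V_t$ is a supermartingale,

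$$\sum_{t<T}EV_t\le\Sigma+T\,EV_{t_*}\le C\sqrt T\log T .$$

Finally, (4) and (3) give

$$\max_{t<T}EN_t^2\le\frac1T\sum_{t<T}EV_t,\qquad R_T\le2\sum_{t<T}EV_t . \tag{16}$$

Both claims follow. ∎

**Proof of Lemma 3:** In the $k$th pair of rounds, quote $x_k\pm w_k$ with $w_k=dk^{-1/4}$. Let $g_k$ be the difference quotient of the two observed values of $\chi$. Let $x_{k+1}$ be the projection of $x_k+2g_k/(ak)$ on $\{x:[x-d,x+d]\subset I\}$, and take $x_1$ in this set. Given $\beta$ and the past, the mean of $g_k$ is within $Lw_k$ of $F'(x_k)$, and $|g_k|\le1/(2w_k)$. Expanding the square shows that $e_k=E(x_k-\theta)^2$ satisfies $e_{k+1}\le(1-2/k)e_k+Ck^{-3/2}$. By induction $e_k\le Ck^{-1/2}$, so $R_T\le C\sqrt T$.

For the lower bound, give equal probability to $f(p,\pm)=4-p\pm g(p-2)$ with $g=T^{-1/4}$. Then $\theta_\pm=2\pm g/(1\mp g)$. Suppose $R_T\le Tg^2$, since otherwise we are done. The relative entropy between the two laws of the record is $2g^2E[\sum_t(p_t-2)^2\mid+]\le CTg^4=C$. Every test between the states therefore errs with probability at least $c$, and each round costs at least $cg^2$. ∎

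**Proof of Theorem 3:** We begin with a standard fact about Hellinger affinities.

**Lemma A3** *Let $\sigma=1$. Let $U_t^i=E_tg_i(\beta)$ for bounded $g_1,g_2\ge0$, and put $Y_t=\sqrt{U^1_tU^2_t}$. Then $Y_t$ is a supermartingale. Consider the differences $f(p_t,\beta)-f(p_t,\beta')$ over all pairs with $g_1(\beta)>0$ and $g_2(\beta')>0$.*

*(a) If all are at least $D\ge0$, then $E_tY_{t+1}\le e^{-D^2/8}Y_t$.*

*(b) If all are at most $D$ in absolute value, then $E_tY_{t+1}\ge e^{-D^2/8}Y_t$.*

*Proof.* By Bayes' rule, $E_tY_{t+1}=Y_t\int\sqrt{\varphi_1\varphi_2}$, where $\varphi_i$ is the density of $z_t$ under the posterior reweighted by $g_i$. The integral is at most one. In case (a) it is at most $(\int e^{-Dz/2}\varphi_1\int e^{Dz/2}\varphi_2)^{1/2}\le e^{-D^2/8}$. For two unit normal densities with means $D'$ apart it equals $e^{-D'^2/8}$, so (b) follows from the concavity of $(x,y)\mapsto\sqrt{xy}$. ∎

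*Step 1: the market.* Fix an odd $C^2$ function $\gamma$ and a number $\Lambda\ge2$ such that $\gamma(y)=2y$ for $|y|\le2$, $\gamma(y)=0$ for $|y|\ge\Lambda$, and $|\gamma''|\le1$. To obtain one, take an odd, compactly supported $C^2$ function $\gamma_0$ that equals $2y$ near zero, and put $\gamma(y)=b\gamma_0(y/b)$ with $b$ large.

Let $M\ge4\Lambda$ be a large constant, fixed in Step 4, and let $s_k=M^{-k-1}$. Until $M$ is fixed, constants $C$ do not depend on it.

The state $\beta=(\beta_0,\beta_1,\dots)$ consists of independent fair signs. Write $\beta|k$ for its first $k$ digits. For a word $w$ of length $k$, write $\beta\in w$ if $\beta|k=w$, and put $p_w=2+\sum_{j<k}w_js_j$. Define

$$r(p,\beta)=p(4-p)+\sum_{k\ge0}\beta_ks_k^2\,\gamma\Big(\frac{p-p_{\beta|k}}{s_k}\Big),\qquad f(p,\beta)=r(p,\beta)/p ,$$

$$S_w=\{p:|p-p_w|\le\Lambda s_k\},\qquad Z_w=\{p:|p-p_w|<s_k/2\}.$$

The intervals $S_{w+}$ and $S_{w-}$ lie within $s_k/4$ of $p_w+s_k$ and $p_w-s_k$ respectively. They are thus contained in $S_w$, disjoint from $Z_w$, and inside the region where term $k$ is linear. It follows that the sets $Z_w$ are pairwise disjoint. It also follows that at any price at most one term of the series has a nonzero second derivative.

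Every partial sum therefore has second derivative in $[-3,-1]$, and the series converges in $C^1$. On $S_{\beta|k}$, the partial sum that stops before term $k$ has derivative $-2(p-p_{\beta|k})$. Hence $\theta=2+\sum_k\beta_ks_k$, which belongs to every $S_{\beta|k}$. For large $M$, $f$ is $C^1$-close to $4-p$, and the market lies in $\mathcal M$.

Fix a word $w$ of length $k\ge1$ and write $s=s_k$. For large $M$ the following hold.

- (F1) If $\beta,\beta'\in w$, then $|f(p,\beta)-f(p,\beta')|\le Cs^2\,1\{p\in S_w\}$.
- (F2) If $\beta\in w$ and $p\in Z_w$, then $f(p,\beta)=f_w(p)+2\beta_ks(p-p_w)/p$. Here $f_w$ does not depend on $\beta$ and is within $1$ of every state's demand curve.
- (F3) If $\beta\in w$, $p\in S_w$, and $\beta'$ first departs from $w$ at digit $j<k$, then $f(p,\beta)-f(p,\beta')\ge s_j^2$.
- (F4) If $\beta\in w$, then $\frac34s\le|\theta-p_w|\le\frac54s$. If $\beta$ first departs from $w$ at digit $j<k$, then $s_j\le|\theta-p_w|\le3s_j$.

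For (F3), note that term $j$ contributes at least $3s_j^2$ to the difference in $r$, that later terms contribute at most $Cs_j^2/M^2$ in absolute value, and that $p\le9/4$. The other three facts are immediate from the construction.

Now take an efficient policy with $R_T\le T^{11/20}$ and a number $\ell\in[\sqrt T,T]$. Consider only lengths $k$ with $T^{-1/5}\le s_k\le T^{-1/10}$.

*Step 2: earlier digits are learned before digit $k$.* Let $\pi_t$, $\pi_t^\pm$ and $\pi_t^j$ be the posterior probabilities of $w$, of $w\pm$, and of a first departure from $w$ at digit $j$. Put

$$x_t=p_t-p_w,\qquad Q_t=E_t[(\theta-p_w)^2;\ \beta\notin w],\qquad Y_t=\sqrt{\pi_tQ_t}.$$

By (F4), $Q_t\ge s^2(1-\pi_t)$. Hence

$$Q_t\le s^2/2\quad\text{implies}\quad \pi_t\ge1/2,\quad \sqrt{Q_t}\le\sqrt2\,Y_t,\quad Q_t\le sY_t. \tag{17}$$

Let $n(t)$ count the rounds before $t$ with a quote in $S_w$, and let $n_0=\lceil M^{-2}s^{-4}\rceil$. Let $\tau_0$ be the first $t$ with $n(t)=n_0$ or $t=\lfloor T/4\rfloor$. Put $G_0=\{n(\tau_0)=n_0\}$.

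By (F3) and Lemma A3, $\sqrt{\pi_t\pi_t^j}\,\exp(s_j^4n(t)/8)$ is a supermartingale. Also $Y_t\le\sum_{j<k}3s_j\sqrt{\pi_t\pi_t^j}$. Writing $i=k-j$, we obtain for large $M$

$$E[Y_{\tau_0};G_0]\le3s2^{-k}\sum_{i\ge1}(2M)^ie^{-M^{4i-2}/8}\le s2^{-k}M^{-2}. \tag{18}$$

By (F1) and Lemma A3, $\sqrt{\pi_t^+\pi_t^-}\,\exp(Cs^4n(t))$ is a submartingale. Since $s^4n_0\le2M^{-2}$, at time $\tau_0$ we have

$$E\big(\sqrt{\pi^+}-\sqrt{\pi^-}\big)^2=2^{-k}-2E\sqrt{\pi^+\pi^-}\le C2^{-k}M^{-2}.$$

The Cauchy–Schwarz inequality then gives $E|\pi^+_{\tau_0}-\pi^-_{\tau_0}|\le C2^{-k}/M$.

Let $G=G_0\cap\{Q_{\tau_0}\le s^2/2,\ |N_{\tau_0}|\le s/M\}$. By (17), $P(G)\le2E\pi_{\tau_0}=2^{1-k}$. At all times,

$$|x_t|\le s|\pi_t^+-\pi_t^-|+2s/M+\sqrt{Q_t}+|N_t| .$$

Combining these bounds,

$$E[\,|x_{\tau_0}|;G\,]\le Cs2^{-k}/M. \tag{19}$$

*Step 3: leaving $Z_w$ is costly.* Let $\tau_1$ be the first $t\ge\tau_0$ with $p_t\notin Z_w$, or $Q_t>s^2/2$, or $t=T_2$. Put $y_t=E_t[\theta-p_w\mid\beta\in w]$ and $o_t=E_t[\theta-p_w;\beta\notin w]$. Then $m_t-p_w=\pi_ty_t+o_t$, so

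$$\Delta m_t=D_t^{\rm in}+D_t^{\rm out},\qquad D_t^{\rm in}=\pi_{t+1}\Delta y_t,\qquad D_t^{\rm out}=y_t\Delta\pi_t+\Delta o_t .$$

Suppose $\tau_0\le t<\tau_1$. By (F2), round $t$ reweights the posterior within $w$ by $e^{u\beta_k}$, where $u=2sx_t(z_t-f_w(p_t))/p_t$. The derivative in $u$ of the reweighted mean of $\theta$ is a covariance between $\theta$ and $\beta_k$, which is at most $2s$ in absolute value. Hence

$$|D_t^{\rm in}|\le4s^2|x_t|(1+|\epsilon_t|). \tag{20}$$

For the other part, $\pi_t$ and $o_t$ are martingales and $|y_t|\le2s$. So

$$E_t\sum_{t'\ge t}(D_{t'}^{\rm out})^2\le8s^2(1-\pi_t)+2Q_t\le10Q_t\le10sY_t .$$

By (F3) and Lemma A3, $E_tY_{t+1}\le e^{-M^4s^4/8}Y_t\le e^{-2s^4}Y_t$ in these rounds. Put $a_i=E[(D^{\rm out}_{\tau_0+i})^2;\ G,\ \tau_0+i<\tau_1]$. Then (18) gives $\sum_{i'\ge i}a_{i'}\le10s^22^{-k}M^{-2}e^{-2s^4i}$. Summing by parts,

$$\sum_{i\ge0}e^{s^4i}a_i\le20s^22^{-k}M^{-2}. \tag{21}$$

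Let $\psi_h(x)=\sqrt{h^2+x^2}$ and $B_h(x,D)=\psi_h(x+D)-\psi_h(x)-\psi_h'(x)D$. The function $B_h$ is convex in $D$. From $|\psi_h'|\le1$ and $\psi_h''=h^2/\psi_h^3$ we get

$$B_h(x,D)\le\min\{2|D|,\ D^2/(2h)\},\qquad B_h(x,D)\le2hD^2/x^2\ \text{ if }0<|D|\le|x|/2 .$$

Use (20) with the second bound when $1+|\epsilon_t|\le1/(16s^2)$, and with the bound $2|D|$ otherwise. The normal tail contributes at most $Cs^{14}$. Thus $E_tB_h(x_t,2D_t^{\rm in})\le Chs^4$ whenever $h\ge s^{10}$.

Now take the decreasing sequence

$$h_t=\frac1{s\ell}+\frac sM\,e^{-s^4(t-\tau_0)} .$$

For large $T$, $s^{10}\le1/(s\ell)\le s/M$. Efficiency and the convexity of $B_h$ give, for $\tau_0\le t<\tau_1$,

$$E_t\psi_{h_{t+1}}(x_{t+1})\le\psi_{h_t}(x_t)+Ch_ts^4+\frac2{h_t}E_t\big[(D_t^{\rm out})^2+(\Delta N_t)^2\big]. \tag{22}$$

Define the time and the noise spent in $Z_w$ by

$$t_w=E\sum_{t<T_2}1\{p_t\in Z_w\},\qquad q_w=E\sum_{t<T_2}(\Delta N_t)^2\,1\{p_t\in Z_w\}.$$

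Sum (22) from $\tau_0$ to $\tau_1$ on $G$ and take expectations. There are four contributions.

- The initial value gives at most $Cs2^{-k}/M$, by (19).
- The terms $Ch_ts^4$ give at most $Cs^3t_w/\ell+Cs2^{-k}/M$.
- The terms in $D^{\rm out}$ give at most $Cs2^{-k}/M$, by (21).
- The terms in $\Delta N$ give at most $2s\ell q_w$.

If $p_{\tau_1}\notin Z_w$, the final value is at least $s/2$. Therefore

$$P(G,\ p_{\tau_1}\notin Z_w)\le C2^{-k}/M+C\big(s^2t_w/\ell+\ell q_w\big). \tag{23}$$

*Step 4: a good policy must leave.* Take $w=\beta|k$, the true word, and consider four events.

1. $G_0$ fails. Since $n_0\le T^{4/5}+1$, at least $T/8$ quotes then lie outside $S_w$, each at distance at least $3s/4$ from $\theta$.
2. $\max_{t\le T_2}|N_t|>s/M$.
3. $p_{T_2}\in Z_w$, which implies $|p_{T_2}-\theta|\ge s/4$.
4. $G_0$ holds and $Q_{\tau_1}>s^2/2$.

By (3), (5) and the inequalities of Markov and Doob, the first three have total probability at most $CM^2R_T/(Ts^2)\le CM^2T^{-1/20}$. By (18) and the supermartingale property of $Y$, the fourth has probability

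$$\sum_{|w|=k}E[\pi_{\tau_1};\ G_0,\ Q_{\tau_1}>s^2/2]\le\sum_{|w|=k}\frac{\sqrt2}sE[Y_{\tau_1};G_0]\le2M^{-2}.$$

Suppose none of the four occurs. Then $Q_{\tau_0}\le s^2/2$, since otherwise $\tau_1=\tau_0$ and the fourth event would occur. So $G$ holds and $p_{\tau_1}\notin Z_w$ for the true word. Sum (23) over the $2^k$ words, fix $M$ large, and then take $T$ large. We get

$$\sum_{|w|=k}\big(s_k^2t_w/\ell+\ell q_w\big)\ge c .$$

There are at least $c\log T$ admissible lengths $k$. The sets $Z_w$ are disjoint, and by (F4) a quote in $Z_w$ costs at least $s_k^2/16$ in every state. Summing over $k$,

$$R_T/\ell+\ell\,EN_{T_2}^2\ge c\log T\qquad\text{for all }\ell\in[\sqrt T,T]. \tag{24}$$

Let $\ell_*=(2R_T/EN_{T_2}^2)^{1/2}$, which may be infinite. By (5), $\ell_*\ge\sqrt T$. If $\ell_*>T$, the left side of (24) at $\ell=T$ is at most $3R_T/T$, which is impossible for large $T$. So we may take $\ell=\ell_*$, and this gives $R_T\cdot EN_{T_2}^2\ge c(\log T)^2$.

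Part (ii) follows because $EN_t^2$ is nondecreasing. With (5) we get $R_T^2\ge cT(\log T)^2$. This proves (i), which is trivial when $R_T>T^{11/20}$. The last assertion follows from Theorem 2 and Lemmas 2 and 3. ∎

**Proof of Theorem 4:** Constants may now depend on the market and on the exponent $q$ chosen below. Put $x_t=p_t-\hat p$. The quantity $\sqrt{V_t}$ is proportional to the geometric mean of the two posterior probabilities. By Lemma A3, after rescaling $z$,

$$E_t\sqrt{V_{t+1}}=e^{-g^2x_t^2/(2\sigma^2)}\sqrt{V_t}. \tag{25}$$

*Part (i).* Quote the full information price of the likelier state. The conditional cost of round $t$ is at most $C\sqrt{V_t}$, and $E\sqrt{V_t}$ falls geometrically by (25).

*A local expansion.* Call round $t$ *near* if $|x_t|\le\eta$ and $|N_t|\le\eta$, where $\eta\le d/2$ is small. In such a round,

$$V_t=(\theta_+-m_t)(m_t-\theta_-)=(\theta_+-\hat p)(\hat p-\theta_-)+O(\eta)\ge c .$$

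The log odds of state $+$ change by $2gx_t(\pm gx_t+\epsilon_t)/\sigma^2$, where the sign is the true state. As a function of the log odds, $m_t$ has derivative $V_t/(\theta_+-\theta_-)$ and a bounded second derivative. With $\zeta=\operatorname{sign}(g)\epsilon_t/\sigma$, it follows that

$$x_t+\Delta m_t=x_t\big[1+\lambda\zeta+O(\eta(1+\zeta^2))\big].$$

For $q\in(0,1)$ the function $|\cdot|^q$ is subadditive. So in near rounds

$$E_t|x_t+\Delta m_t|^q=\big(\phi(q)+O(\eta^q)\big)|x_t|^q. \tag{26}$$

*The lower bound in (ii).* If $\kappa=0$, it suffices that $R_T\ge V_0$. Otherwise fix $q\in(0,\kappa)$, and choose $\eta$ so that the factor in (26) is at most one. We may assume $R_T\le\sqrt T$. Then (5) gives $EN_0^2\le EN_1^2\le2/\sqrt T$.

Define $\eta'$ by $(2\eta')^q=\eta^q/2$, and let $G=\{|m_1-\hat p|<\eta',\ |N_1|\le\eta'\}$. When $p_0=m_0$, the event $|m_1-\hat p|<\eta'$ has positive probability: either $m_1=m_0=\hat p$, or the change in log odds has full support. By continuity this probability stays bounded away from zero for $p_0$ close to $m_0$. Hence $P(G)\ge c$ for large $T$, uniformly over the policies considered.

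Let $\tau$ be the first round $t\ge1$ that is not near, capped at $T_2$. Each near round has conditional cost at least $c$, so $E(\tau-1)\le CR_T$. We have

$$|x_{t+1}|^q\le|x_t+\Delta m_t|^q+|\Delta N_t|^q,\qquad |\Delta N_t|^q\le T^{-q/2}\big(1+T(\Delta N_t)^2\big).$$

Summing up to $\tau$ and using (5) and (26),

$$\eta^qP(G,\ |x_\tau|>\eta)\le\tfrac12\eta^qP(G)+CT^{-q/2}R_T .$$

If instead $|x_\tau|\le\eta$, then $|N_\tau|>\eta$ or $\tau=T_2$. These events have probability at most $CR_T/T$. Therefore $P(G)\le CT^{-q/2}R_T$, that is, $R_T\ge cT^{q/2}$. Let $q$ increase to $\kappa$.

*Part (iii).* Keep $q$, $\eta$ and $G$ as above. Under the passive policy $N_t=0$, so $|x_t|^q$ is a supermartingale until the first round that is not near. By the maximal inequality, all rounds $t\ge1$ are near with probability at least $P(G)/2>0$. The passive cost therefore grows linearly. Theorem 1 covers every other efficient policy.

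*The upper bound in (ii).* Fix $q\in(\kappa,1)$, and choose $\eta$ so that the factor in (26) is at least $1+c_1$, with $c_1>0$. Define

$$\psi(y)=(2-q)\int_0^1\max\{|y|,u\}^q\,u^{1-q}\,du=\begin{cases}1-q/2+qy^2/2,&|y|\le1,\\ |y|^q,&|y|\ge1.\end{cases}$$

This function is $C^1$ and satisfies $\psi(y)\ge|y|^q$. Its second derivative equals $q$ on $(-1,1)$ and is at least $-q$ outside $[-1,1]$.

Under rule (4), let $h=A/\sqrt T$ for a large constant $A$. Put $y_t=x_t/h$ and $\tilde y_t=(x_t+\Delta m_t)/h$. In a near round, $y_{t+1}=\tilde y_t+\xi_tk_t$ with $k_t=\sqrt{V_t}/A\in[c/A,C/A]$. By (26),

$$E_t\max\{|\tilde y_t|,u\}^q\ge\max\{(1+c_1)|y_t|^q,\ u^q\}.$$

Integrating over $u$ gives $E_t\psi(\tilde y_t)\ge\psi(y_t)+c_1\min\{y_t^2,1\}$.

Averaging over $\xi_t$ changes $\psi$ by at least $-qk_t^2/2$. It changes $\psi$ by exactly $qk_t^2/2$ if $|\tilde y_t|\le1/2$ and $k_t\le1/2$. Since $E_t|\tilde y_t|\le C|y_t|$, there is $y_*\in(0,1)$, independent of $A$, such that $|y_t|\le y_*$ implies $P_t(|\tilde y_t|>1/2)\le1/4$. In that case the total expected gain in $\psi$ is at least $qk_t^2/4$. If $|y_t|>y_*$, it is at least $c_1y_*^2-C/A^2$. Fixing $A$ large, we conclude that

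$$E_t\Delta\psi(y_t)\ge c\quad\text{in every near round.} \tag{27}$$

Take $T$ so large that $h\le\eta$, and consider a round with $|x_t|>\eta$. Here $\psi(y_t)=|y_t|^q$. The inequality $|1+u|^q\ge1-|u|$ gives

$$E_t\Delta\psi(y_t)\ge-Ch^{-q}E_t|\Delta p_t|\ge-Ch^{-q}\sqrt{V_t}. \tag{28}$$

Moreover, (25) implies

$$E\sum_t\sqrt{V_t}\;1\{|x_t|>\eta\}\le C. \tag{29}$$

Let $t_*$ be the first $t$ with $|N_t|>\eta$, capped at $T$. Every earlier round is near or has $|x_t|>\eta$. Since $0\le\psi(y_t)\le Ch^{-q}$, (27)–(29) show that the expected number of near rounds before $t_*$ is at most $Ch^{-q}$. Using (29) again,

$$\Sigma:=E\sum_{t<t_*}V_t\le CT^{q/2}.$$

Finally, $P(t_*<T)\le EN_{t_*}^2/\eta^2\le\Sigma/(T\eta^2)$. The rounds from $t_*$ on therefore add at most $C\Sigma$ to $\sum_{t<T}EV_t$. By (16), $R_T\le CT^{q/2}$. Let $q$ decrease to $\kappa$. ∎
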